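\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\EE{\mathsf{E}}
\def\MM{\mathsf{M}}
\def\NN{\mathsf{N}}
\def\PP{\mathsf{P}}
\def\RR{\mathbb{R}}
\def\XX{\mathbf{X}}
\def\YY{\mathbf{Y}}
\def\AAA{\mathbf{A}}
\def\DD{\mathcal{D}}
\def\JJ{\mathcal{J}}

\begin{document}

\title{Extreme occupation measures and mixed strategies in Markov decision processes without finiteness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We study the convex set of all total occupation measures of a Markov decision process with Borel state and action spaces. These measures need not be finite or $\sigma$-finite. With no condition on the model, we prove that the extreme points of this set are exactly the occupation measures of deterministic stationary strategies. Piunovskiy and Zhang proved this for finite occupation measures. We deduce that every setwise minimal occupation measure is an integral of extreme ones, and that the occupation measure of every stationary strategy dominates such an integral. In an absorbing model, the integral representation holds for all occupation measures. Consequently, a feasible semicontinuous problem with nonnegative costs and an arbitrary family of constraints is solved by a mixture of deterministic stationary strategies. For $J$ constraints, $J+1$ strategies suffice, and infinite occupation measures need not be excluded.

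\bigskip
\par\noindent\textbf{Keywords.} Markov decision process, Total cost, Infinite occupation measure, Extreme point, Integral representation, Mixture
\bigskip

\par\noindent\textbf{AMS subject classification:} Primary 90C40; Secondary 90C25, 46A55

\section{Introduction}\label{s1}

The convex analytic approach to Markov decision processes (MDPs), developed in \cite{Altman,Borkar,Piunovskiy} among other works, replaces a strategy with its occupation measure, which counts the expected visits to sets of state-action pairs. Total expected costs then become affine functions on a convex set $\DD$. Two questions about this set govern the form of optimal strategies: what are its extreme points, and which of its elements are mixtures of extreme points?

We first review the answers known for general state spaces. A model is called absorbing if all its occupation measures are finite; discounted models are of this kind. For absorbing Borel models, Feinberg and Rothblum \cite{FR} showed that extreme occupation measures come from deterministic stationary strategies. They gave sufficient conditions for splitting a stationary strategy into deterministic ones. Under compactness and continuity conditions, they also solved problems with $J$ constraints by mixing $J+1$ deterministic stationary strategies; see \cite{FJN} for the discounted case. Dufour and Prieto-Rumeau \cite{DP1,DP2} recently treated absorbing models with a measurable state space. They proved that, in a uniformly absorbing model with $d$ bounded criteria, mixtures of $d+1$ deterministic stationary strategies attain all performance vectors \cite[Theorem 4.4]{DP2}.

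The work closest to ours is that of Piunovskiy and Zhang \cite{PZ}, where the model need not be absorbing. Their Theorem 1 identifies the extreme points of the set $\DD^f$ of \emph{finite} occupation measures. Their Theorem 2 gives an optimal mixture of $J+1$ deterministic stationary strategies in a semicontinuous model with nonnegative costs, provided that every infinite occupation measure makes one of the criteria infinite. Thus neither theorem covers a strategy that runs forever at a finite cost. In a model without termination, $\DD^f$ is empty.

The present paper deals with the whole of $\DD$. Its results are the following.
\begin{itemize}
\item In every Borel MDP, an occupation measure is extreme in $\DD$ if and only if a deterministic stationary strategy generates it (Theorem \ref{t1}).
\item Every minimal element of $\DD$ is an integral of extreme points, and the occupation measure of every stationary strategy dominates such an integral (Theorem \ref{t2}). In an absorbing model, $\DD$ is exactly the set of these integrals. For Borel state spaces, this removes both uniform absorption and boundedness from the theorem of \cite{DP2} just quoted (Corollary \ref{c1}).
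\item Theorem 2 of \cite{PZ} holds without its hypothesis on infinite occupation measures. With integral mixtures, it holds for any family of constraints (Theorem \ref{t3}).
\end{itemize}

The main difficulty lies in Theorem \ref{t1}. The proof in \cite{PZ} represents a finite occupation measure by a stationary strategy and perturbs that strategy at one step. Both parts break down for infinite measures. A stationary representation exists under $\sigma$-finiteness assumptions \cite{Laroche}, but not in general. Moreover, a perturbation at finitely many steps may leave an infinite measure unchanged. Instead, we exchange the continuations of a strategy between two different times, which requires no subtraction of measures. This shows that an extreme occupation measure dominates every occupation measure that is absolutely continuous with respect to it. The question then becomes one of positive dynamic programming. We settle it by a restart construction in the spirit of Ornstein \cite{Ornstein}, Blackwell \cite{Blackwell} and Orkin \cite{Orkin}. Theorem \ref{t2} combines Theorem \ref{t1} with Choquet's theorem. The idea that countably many moment conditions permit an integral representation without compactness is due to von Weizs\"acker and Winkler \cite{WW}.

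Some further results for non-absorbing models should be mentioned. Optimal \emph{randomized} stationary strategies for semicontinuous problems with nonnegative costs were obtained in \cite{DHP}. We borrow from that paper the idea of separating the part of the state space on which an occupation measure is $\sigma$-finite. Feinberg \cite{F92} proved that, for one criterion, randomized and deterministic stationary strategies have the same optimal value. For nonnegative costs, Theorem \ref{t2}(a) provides a single mixture that works for all criteria at once. Mixtures of deterministic \emph{Markov} strategies are studied in \cite{F96}. The recent paper \cite{LJC} describes extreme points and optimal mixtures for sequences of time-indexed marginals, again in terms of deterministic Markov strategies.

Section \ref{s2} introduces the model, and Section \ref{s3} contains auxiliary statements. The three theorems are presented in Sections \ref{s4}, \ref{s5} and \ref{s6}. Section \ref{s7} concludes. The lemmas, the theorems and the corollary are proved in the appendix.

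\section{Description of the model}\label{s2}

We use the model of \cite{PZ}, except that the number of constraints may be infinite. It consists of the following objects.
\begin{itemize}
\item A state space $\XX_\Delta=\XX\cup\{\Delta\}$, where $\XX$ is a nonempty Borel space and $\Delta$ is an isolated point, the cemetery. An initial state $x_0\in\XX$ is fixed.
\item A nonempty Borel action space $\AAA$. We put $\YY:=\XX\times\AAA$.
\item A stochastic kernel $p(dy|x,a)$ on $\XX_\Delta$ given $\XX_\Delta\times\AAA$, with $p(\{\Delta\}|\Delta,a)=1$. The cemetery may be unreachable from $\XX$.
\item Measurable cost functions $r_j:\YY\to[0,\infty]$, $j\in\JJ_0:=\JJ\cup\{0\}$, and bounds $d_j\in\RR$, $j\in\JJ$. Here $\JJ$ is any index set not containing $0$.
\end{itemize}
Real and extended real functions on $\XX$ or $\YY$ are set equal to zero at the cemetery, and $0\cdot\infty:=0$. Actions taken at $\Delta$ play no role and will not be specified.

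\begin{definition}[Strategy]
A strategy $\sigma=\{\sigma_n\}_{n\ge1}$ consists of stochastic kernels $\sigma_n$ on $\AAA$ given the history $(x_0,a_1,\dots,x_{n-1})$. It is Markov if each $\sigma_n$ depends on $x_{n-1}$ only. It is stationary if, in addition, all $\sigma_n$ equal one kernel $\pi(da|x)$. It is deterministic stationary if $\pi(\cdot|x)=\delta_{\varphi(x)}$ for a measurable $\varphi:\XX\to\AAA$. In the last two cases we denote the strategy by $\pi$ and $\varphi$, respectively.
\end{definition}

The law of the process $X_0,A_1,X_1,A_2,\dots$ under $\sigma$ with $X_0=x$ is denoted by $\PP^\sigma_x$, and the expectation by $\EE^\sigma_x$. A finite measure $\kappa$ on $\XX$ in place of the subscript $x$ means integration with respect to $\kappa(dx)$. The subscript $x_0$ is omitted. The constrained problem is
\begin{equation}\label{problem}
\begin{aligned}
&\text{minimize over all strategies }\sigma:&&\EE^\sigma\Big[\sum_{n=0}^\infty r_0(X_n,A_{n+1})\Big]\\
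&\text{subject to}&&\EE^\sigma\Big[\sum_{n=0}^\infty r_j(X_n,A_{n+1})\Big]\le d_j,\qquad j\in\JJ.
\end{aligned}
\end{equation}
Strategies that satisfy the constraints are \emph{feasible}, and those that solve (\ref{problem}) are \emph{optimal}.

\begin{definition}[Semicontinuous MDP]\label{dsc}
The MDP is semicontinuous if $\AAA$ is compact, every $r_j$ is lower semicontinuous, and $(x,a)\mapsto\int_\XX w(y)p(dy|x,a)$ is continuous on $\YY$ whenever $w$ is bounded and continuous on $\XX$.
\end{definition}
Of the three theorems, only Theorem \ref{t3} assumes semicontinuity.

\section{Preliminaries}\label{s3}

This section fixes the notation, recalls known facts in the form of propositions, and states two lemmas on infinite occupation measures.

For a measure $\mu$ on $\YY$, a set $\Gamma\in\mathcal B(\XX)$ and a nonnegative or bounded measurable function $w$ on $\XX$, put
$$\hat\mu(\Gamma):=\mu(\Gamma\times\AAA),\qquad \mu p(\Gamma):=\int_\YY p(\Gamma|x,a)\,\mu(dx\times da),\qquad pw(x,a):=\int_\XX w(y)p(dy|x,a).$$
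We write $\nu\otimes\pi$ for the measure $\nu(dx)\pi(da|x)$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. Inequalities between measures are setwise. The measure $\infty\cdot\mu$ vanishes on $\mu$-null sets and is infinite on all other sets.

A countable sum of finite measures is called s-finite. An s-finite measure $\mu$ on $\YY$ is equivalent to a finite measure $m$. Applying the Radon--Nikodym theorem to each summand and disintegrating $m$, we obtain
\begin{equation}\label{rep}
\mu=fm,\qquad m=\lambda\otimes\pi,\qquad \hat\mu=g\lambda,\qquad g(x):=\int_\AAA f(x,a)\pi(da|x),
\end{equation}
where $f$ takes values in $(0,\infty]$, $\lambda=\hat m$, and $\pi$ is a stochastic kernel. With $\mu$ we associate the sets
$$\XX_f:=\{g<\infty\},\qquad \XX_\infty:=\{g=\infty\}.$$
The marginal $\hat\mu$ is $\sigma$-finite on $\XX_f$ and equals $\infty\cdot\lambda$ on $\XX_\infty$. Let $\pi_\mu(da|x):=f(x,a)\pi(da|x)/g(x)$ on $\XX_f$, and $\pi_\mu:=\pi$ on $\XX_\infty$. Then $\mu=\hat\mu\otimes\pi_\mu$ on $\XX_f\times\AAA$. If $\hat\mu$ is $\sigma$-finite, this equality holds on all of $\YY$.

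As a measurable space, $\AAA$ can be identified with a Borel subset of $[0,1]$. Given a stochastic kernel on $\AAA$, take its mean wherever its variance is zero, and a fixed action elsewhere. We call the resulting $\AAA$-valued measurable mapping the \emph{atom map} of the kernel. Wherever the kernel is a Dirac measure, the atom map gives its atom.

\begin{proposition}\label{p1}
\begin{itemize}
\item[(a)] Suppose a random sequence $X_0=x_0,A_1,X_1,\dots$ is such that, for all $n\ge1$, the conditional law of $X_n$ given $(X_0,A_1,\dots,X_{n-1},A_n)$ is $p(\cdot|X_{n-1},A_n)$. Then its law is $\PP^\sigma$ for some strategy $\sigma$.
\item[(b)] For every strategy there is a Markov strategy under which each pair $(X_n,A_{n+1})$, $n\ge0$, has the same law.
\end{itemize}
\end{proposition}
\par\noindent\textit{Proof.} In (a), take for $\sigma_n$ a regular conditional law of $A_n$ given the history. Part (b) is the Derman--Strauch lemma; see \cite[Lemma 2]{Piunovskiy}. $\hfill\Box$
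\medskip

By (a), strategies may be described using auxiliary random variables that the controller remembers.

\begin{definition}[Occupation measures]
The occupation measure of a strategy $\sigma$ with initial state $x$ is
$$\MM^\sigma_x(G):=\sum_{n=0}^\infty\PP^\sigma_x\big((X_n,A_{n+1})\in G\big),\qquad G\in\mathcal B(\YY).$$
The set of all measures $\MM^\sigma:=\MM^\sigma_{x_0}$ is denoted by $\DD$, and the subset of finite ones by $\DD^f$.
\end{definition}
Occupation measures are s-finite, and $\DD$ is convex by Proposition \ref{p1}(a). The criteria in (\ref{problem}) are the values at $\MM^\sigma$ of the functionals $R_j(\mu):=\int_\YY r_j\,d\mu$.

\begin{proposition}\label{p2}
\begin{itemize}
\item[(a)] Every $\mu\in\DD$ satisfies
\begin{equation}\label{char}
\hat\mu=\delta_{x_0}+\mu p.
\end{equation}
\item[(b)] If $\rho$ is a stationary strategy, then $\MM^\rho=\hat\MM^\rho\otimes\rho$. If an s-finite measure $\nu$ on $\XX$ satisfies $\nu\ge\delta_{x_0}+(\nu\otimes\rho)p$, then $\MM^\rho\le\nu\otimes\rho$.
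\item[(c)] If $\MM\in\DD$ is concentrated on the graph of a measurable $\varphi:\XX\to\AAA$, then $\MM=\MM^\varphi$.
\end{itemize}
\end{proposition}
\par\noindent\textit{Proof.} Part (a) and the first claim in (b) follow by summing over time; cf.\ \cite[Propositions 4 and 5]{PZ}. For the second claim, induction on $k$ gives $\sum_{n<k}\PP^\rho(X_n\in\cdot)\le\nu$ on $\XX$. In (c), $A_{n+1}=\varphi(X_n)$ almost surely on $\{X_n\in\XX\}$. By induction, the laws of $(X_n,A_{n+1})$ on $\YY$ are therefore the same as under $\varphi$. $\hfill\Box$

\begin{proposition}\label{p3}
In a semicontinuous MDP, there is a topology on $\DD$ in which $\DD$ is compact and $\MM\mapsto\int r\,d\MM$ is lower semicontinuous for every lower semicontinuous $r:\YY\to[0,\infty]$.
\end{proposition}
\par\noindent\textit{Proof.} This is \cite[Lemma 1]{PZ}, which rests on \cite{Schal}. $\hfill\Box$
\medskip

Our first lemma is proved by a greedy construction similar to the filling scheme for Markov chains \cite{Rost}.

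\begin{lemma}\label{l1}
If an s-finite measure $\mu$ on $\YY$ satisfies $\hat\mu\ge\delta_{x_0}+\mu p$, then $\MM^\sigma\le\mu$ for some strategy $\sigma$.
\end{lemma}

The second lemma concerns what happens after the process reaches the set $\XX_\infty$.

\begin{lemma}\label{l2}
Let $\MM=\MM^\sigma$, let $\XX_\infty$ be associated with $\MM$, and let $T:=\inf\{n\ge0:X_n\in\XX_\infty\}$. Write $\MM=\MM^\circ+\NN$, where
$$\MM^\circ(G):=\EE^\sigma\Big[\sum_{n<T}I\{(X_n,A_{n+1})\in G\}\Big],\qquad \NN(G):=\EE^\sigma\Big[\sum_{n\ge T}I\{(X_n,A_{n+1})\in G\}\Big].$$
Then $\MM^\circ$ is $\sigma$-finite, and the following statements hold.
\begin{itemize}
\item[(a)] There is $\MM'\in\DD$ with $\MM'\le\MM^\circ+\frac12\NN$.
\item[(b)] There is a stationary strategy $\rho$ with $\MM^\rho\le\MM^\circ+\infty\cdot\NN$.
\end{itemize}
\end{lemma}

\section{Extreme occupation measures}\label{s4}

We now state the main result. Extreme points are understood as in \cite{PZ}.

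\begin{definition}[Extreme point]
A measure $\MM\in\DD$ is extreme in $\DD$ if $\MM=\alpha\MM_1+(1-\alpha)\MM_2$, with $\MM_1,\MM_2\in\DD$ and $\alpha\in(0,1)$, implies $\MM_1=\MM_2=\MM$.
\end{definition}

\begin{theorem}\label{t1}
In every MDP with Borel state and action spaces, the extreme points of $\DD$ are exactly the measures $\MM^\varphi$, where $\varphi$ is a deterministic stationary strategy.
\end{theorem}

Since $\DD^f$ is a face of $\DD$, Theorem 1 of \cite{PZ} is the special case of finite measures. Our proof does not rely on that case. The next example shows two features that finite measures do not have.

\begin{example}\label{ex1}\rm
Let $\XX=\{x_0\}$, with two actions: `stay', which keeps the process at $x_0$, and `stop', which sends it to $\Delta$. Write a measure as the pair of masses of these actions. Then
$$\DD=\{(t,1):0\le t\le\infty\}\cup\{(\infty,s):0\le s\le1\}.$$
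The extreme points are $(0,1)$ and $(\infty,0)$. The measure $(\infty,1)$ arises from stopping at an almost surely finite time with infinite mean. No stationary strategy generates it. Also, it is one of the components in each of its own decompositions, for example in $(\infty,1)=\frac12(\infty,1)+\frac12(0,1)$. A decomposition of this kind is used in Step 4 of the proof of Theorem \ref{t1}.
\end{example}

\section{Representation by extreme occupation measures}\label{s5}

In this section we ask which occupation measures can be recovered from the extreme ones. The model is still arbitrary.

\begin{definition}[Mixture]
A mixture of deterministic stationary strategies, or briefly a mixture, is given by a measurable mapping $\Phi:[0,1]\times\XX\to\AAA$. The controller draws $u$ uniformly from $[0,1]$ once, and then always follows $\varphi_u:=\Phi(u,\cdot)$. The resulting occupation measure is
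$$\MM^\Phi=\int_0^1\MM^{\varphi_u}\,du\in\DD.$$
If there are at most $L$ different mappings $\varphi_u$, we speak of a mixture of $L$ deterministic stationary strategies.
\end{definition}

\begin{definition}[Minimal occupation measure]
A measure $\MM\in\DD$ is minimal if $\MM'\in\DD$ and $\MM'\le\MM$ imply $\MM'=\MM$.
\end{definition}

\begin{theorem}\label{t2}
Let $\MM\in\DD$.
\begin{itemize}
\item[(a)] There is a mixture $\Phi$ with $\MM^\Phi\le\MM$ in each of the following cases:
\begin{itemize}
\item[(i)] the marginal $\hat\MM$ is $\sigma$-finite;
\item[(ii)] $\MM$ is generated by a stationary strategy;
\item[(iii)] $\AAA$ is finite.
\end{itemize}
\item[(b)] If $\MM$ is minimal, then $\MM=\MM^\Phi$ for some mixture $\Phi$.
\end{itemize}
\end{theorem}

The inequality in (a) cannot be replaced by equality. In Example \ref{ex1}, the measure $(1,1)$ satisfies (i), (ii) and (iii), whereas $(0,1)$ is the only finite measure generated by a mixture. Nor does the conclusion of (a) hold for all $\MM\in\DD$.

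\begin{example}\label{ex2}\rm
Let $\XX=\{x_0\}$ and $\AAA=\{0,1,\frac12,\frac13,\dots\}$, and let every action keep the process at $x_0$. The strategy $A_n=1/n$ has an occupation measure $\MM$ that gives mass at most one to each action. Every mixture gives infinite mass to some action. Hence no mixture satisfies $\MM^\Phi\le\MM$.
\end{example}

In absorbing models the representation is always exact.

\begin{corollary}\label{c1}
Suppose $\DD=\DD^f$. Then every $\MM\in\DD$ is minimal, and so equals $\MM^\Phi$ for some mixture $\Phi$. Moreover, for each $\MM$-integrable $r:\YY\to\RR^d$, there is a mixture $\Psi$ of $d+1$ deterministic stationary strategies such that $r$ is $\MM^\Psi$-integrable and $\int r\,d\MM^\Psi=\int r\,d\MM$.
\end{corollary}

\section{Form of the optimal control strategy}\label{s6}

We return to problem (\ref{problem}). The link with Theorem \ref{t2} is provided by Pareto optimality.

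\begin{definition}[Efficient occupation measure]
A measure $\MM\in\DD$ is efficient if $R_j(\MM)<\infty$ for all $j\in\JJ_0$, and if no $\MM'\in\DD$ satisfies $R_j(\MM')\le R_j(\MM)$ for all $j\in\JJ_0$ with at least one strict inequality.
\end{definition}

\begin{lemma}\label{l3}
In an arbitrary MDP, let $\MM$ be efficient. Then there is a mixture $\Phi$ with $R_j(\MM^\Phi)=R_j(\MM)$ for all $j\in\JJ_0$. If $\JJ$ has $J<\infty$ elements, a mixture of $J+1$ deterministic stationary strategies suffices.
\end{lemma}

\begin{theorem}\label{t3}
Suppose the MDP is semicontinuous and problem (\ref{problem}) has a feasible strategy. Then some mixture of deterministic stationary strategies is optimal. If there are $J<\infty$ constraints, then some mixture of $J+1$ deterministic stationary strategies is optimal.
\end{theorem}

Theorem 2 of \cite{PZ} requires in addition that each $\MM\in\DD\setminus\DD^f$ have $R_j(\MM)=\infty$ for some $j$. Its authors point out that this hypothesis prevents a general application to the model of \cite{DHP}. Theorem \ref{t3} has no such restriction, and applies even if $\DD^f$ is empty.

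The number $J+1$ cannot be reduced. Consider a one-step problem with actions $0,\dots,J$, costs $r_j(x_0,a)=I\{a\ne j\}$ and bounds $d_j=J/(J+1)$. Its only solution is the uniform distribution on the actions.

Semicontinuity cannot be replaced by the mere existence of an optimal strategy. Delete the action $0$ in Example \ref{ex2}, and put $\JJ=\{1\}$, $r_0=0$, $r_1(x_0,a)=a^2$ and $d_1=2$. The strategy $A_n=1/n$ is then optimal, while no mixture is feasible.

\section{Conclusion}\label{s7}

Deterministic stationary strategies generate exactly the extreme points of the set of all occupation measures, in every Borel MDP. Their mixtures generate all minimal occupation measures and attain all efficient cost vectors. Hence both main theorems of \cite{PZ} hold without their finiteness restrictions. Examples \ref{ex1} and \ref{ex2} show that a general occupation measure need not equal, or even dominate, that of a mixture.

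\section{Appendix}

\par\noindent\textit{Proof of Lemma \ref{l1}.}
Represent $\mu$ as in (\ref{rep}). We construct a Markov strategy recursively so that
$$S_n:=\sum_{t<n}\nu_t\otimes\sigma_{t+1}\le\mu,\qquad n\ge0.$$
Here $\nu_t$ is the law of $X_t$ restricted to $\XX$; it depends only on $\sigma_1,\dots,\sigma_t$. The inequality is trivial for $n=0$. If it holds for $n$, then
$$\hat S_n+\nu_n=\delta_{x_0}+S_np\le\delta_{x_0}+\mu p\le\hat\mu .$$
As $S_n$ is finite, we can write $\mu=S_n+f'm$ with $f':\YY\to[0,\infty]$. We can also write $\nu_n=q\lambda$, with a finite version of the density satisfying $q(x)\le\int f'(x,a)\pi(da|x)$ for all $x$. Let $k(x)$ be the least element of $\{1,2,\dots,\infty\}$ for which
$$b(x):=\int_\AAA\min\{f'(x,a),k(x)\}\,\pi(da|x)\ge q(x).$$
Both $k$ and $b$ are measurable. The function $b$ is finite, because $k(x)=\infty$ implies $b(x)=q(x)$ by monotone convergence. Define
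$$\sigma_{n+1}(da|x):=\frac{\min\{f'(x,a),k(x)\}}{b(x)}\,\pi(da|x)\quad\text{if }q(x)>0,$$
and $\sigma_{n+1}:=\pi$ elsewhere. Then $\nu_n\otimes\sigma_{n+1}\le f'm$, so $S_{n+1}\le\mu$. Letting $n\to\infty$ gives $\MM^\sigma\le\mu$. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Lemma \ref{l2}.}
We use the notation (\ref{rep}) for $\MM$. The measure $\MM^\circ\le\MM$ vanishes on $\XX_\infty\times\AAA$, so it is $\sigma$-finite.

(a) For measurable $\Gamma\subseteq\XX_f$, the events $\{X_{n+1}\in\Gamma,\,n+1<T\}$ and $\{X_{n+1}\in\Gamma,\,n<T\}$ coincide, and $X_0\in\Gamma$ implies $T>0$. Hence $\MM^\circ$ satisfies (\ref{char}) on $\XX_f$. The same is then true of
$$\mu:=\tfrac12(\MM^\circ+\MM)=\MM^\circ+\tfrac12\NN.$$
On $\XX_\infty$ we have $\hat\mu\ge\frac12\hat\MM=\hat\MM=\delta_{x_0}+\MM p\ge\delta_{x_0}+\mu p$. Now apply Lemma \ref{l1}.

(b) Let $Z:=\XX_\infty\cup\{d\hat\NN/d\lambda>0\}$ and $Z^c:=\XX\setminus Z$. Since $\hat\NN=\hat\MM$ on $\XX_\infty$, the measure $\hat\NN$ is equivalent to the restriction of $\lambda$ to $Z$. Take a finite measure $m'=\hat m'\otimes\pi'$ equivalent to $\NN$. Put
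$$\nu:=\infty\cdot\lambda,\quad\rho:=\pi'\quad\text{on }Z;\qquad\qquad \nu:=\hat\MM,\quad\rho:=\pi_\MM\quad\text{on }Z^c.$$
The measure $\mu:=\nu\otimes\rho$ equals $\infty\cdot\NN$ on $Z\times\AAA$. On $Z^c\times\AAA$ it equals $\MM$, which coincides there with $\MM^\circ$. Thus $\mu\le\MM^\circ+\infty\cdot\NN$. By Proposition \ref{p2}(b), it remains to check that $\delta_{x_0}+\mu p\le\nu$.

The definition of $\NN$ gives $\NN p\le\hat\NN$, so $\NN p(Z^c)=0$. Therefore $\delta_{x_0}+\mu p\le\delta_{x_0}+\MM p=\nu$ on $Z^c$. Next, $\mu\ll\MM$ implies $\delta_{x_0}+\mu p\ll\delta_{x_0}+\MM p\ll\lambda$. This gives the inequality on $Z$, where $\nu=\infty\cdot\lambda$. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{t1}.}
(a) Suppose $\MM^\varphi=\alpha\MM_1+(1-\alpha)\MM_2$ with $\MM_1,\MM_2\in\DD$ and $\alpha\in(0,1)$. Both components are concentrated on the graph of $\varphi$, so both equal $\MM^\varphi$ by Proposition \ref{p2}(c). Thus $\MM^\varphi$ is extreme.

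(b) Conversely, let $\MM$ be extreme. By Proposition \ref{p1}(b), $\MM=\MM^\sigma$ for a Markov strategy $\sigma$. Let $\nu_n$ be the law of $X_n$ under $\PP^\sigma$, restricted to $\XX$, and put
$$m_n:=\nu_n\otimes\sigma_{n+1},\qquad m:=\sum_{n\ge0}2^{-n-1}m_n=\lambda\otimes\pi,\qquad\text{where }\lambda:=\hat m.$$
Then $\MM=\sum_nm_n=fm$ for some $f:\YY\to[1,\infty]$. Also $m_np=\nu_{n+1}$, and hence $mp\le2\lambda$.

Let $W_n$ be the set of states at which $n$ is the first index with $d\nu_n/d\lambda>0$. Add the $\lambda$-null set of remaining states to $W_0$. The sets $W_n$ form a measurable partition of $\XX$, we have $x_0\in W_0$, and $\nu_n$ is equivalent to $\lambda$ on $W_n$. Let $\sigma^{(n)}:=(\sigma_{n+1},\sigma_{n+2},\dots)$. Denote by $\bar\sigma$ the strategy that follows $\sigma^{(n)}$ when its initial state is in $W_n$.

\medskip
\underline{Step 1.} Let $c:\YY\to[0,1]$ be any measurable function with $\int c\,d\MM<\infty$. Define
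$$v_n(x):=\int c\,d\MM^{\sigma^{(n)}}_x,\qquad w(x):=\int c\,d\MM_x^{\bar\sigma}.$$
Thus $w=v_n$ on $W_n$, $w(x_0)=\int c\,d\MM$, and $\int v_n\,d\nu_n\le\int c\,d\MM<\infty$. We claim that
\begin{align}
w&=v_n<\infty&&\nu_n\text{-a.e., for every }n\ge0,\label{e1}\\
w(x)&=c(x,a)+pw(x,a)&&m\text{-a.e.}\label{e2}
\end{align}

Fix $n\ne k$. Let $\nu_n\wedge\nu_k$ be the largest measure below both $\nu_n$ and $\nu_k$, and let $\theta$ be its restriction to $\{v_n>v_k\}$. For $i,l\in\{n,k\}$, consider the following strategy. Use $\sigma$ until $X_i$ is observed. Then continue with $\sigma^{(l)}$ with probability $(d\theta/d\nu_i)(X_i)$, and with $\sigma^{(i)}$ otherwise. Its occupation measure is
$$\MM_{il}=L_i+\MM_\theta^{\sigma^{(l)}},\qquad\text{where}\quad L_i:=\sum_{t<i}m_t+\MM^{\sigma^{(i)}}_{\nu_i-\theta}.$$
We have $\MM_{nn}=\MM_{kk}=\MM$. Rearranging nonnegative terms gives
$$\MM_{nk}+\MM_{kn}=\MM_{nn}+\MM_{kk}=2\MM .$$
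Since $\MM$ is extreme, $\MM_{nk}=\MM_{nn}$. Integrate $c$ and cancel the finite number $\int c\,dL_n$. This yields $\int v_k\,d\theta=\int v_n\,d\theta<\infty$, so $\theta=0$. By symmetry, $v_n=v_k$ almost everywhere with respect to $\nu_n\wedge\nu_k$. On $W_k$ we have $\nu_n\ll\nu_k$, and hence $\nu_n\ll\nu_n\wedge\nu_k$. So $v_n=v_k=w$ holds $\nu_n$-a.e.\ on each $W_k$, which proves (\ref{e1}).

For (\ref{e2}) we use a one-step perturbation, as in \cite{PZ}. Fix $n$ and put $Q:=c+pv_{n+1}$. Then $v_n(x)=\int Q(x,a)\sigma_{n+1}(da|x)$, and $Q$ is $m_n$-integrable. Let
$$s(x,a):=I\{Q(x,a)>v_n(x)\}-I\{Q(x,a)<v_n(x)\},\qquad \bar s(x):=\int s(x,a)\sigma_{n+1}(da|x).$$
Obtain two Markov strategies $\sigma^\pm$ from $\sigma$ by replacing only $\sigma_{n+1}$, with the stochastic kernels
$$\big(1\pm\tfrac12(s(x,a)-\bar s(x))\big)\,\sigma_{n+1}(da|x).$$
Then $\PP^\sigma=\frac12\PP^{\sigma^+}+\frac12\PP^{\sigma^-}$, so $\MM^{\sigma^+}=\MM$ by extremality. Since $\int\bar sQ\,dm_n=\int\bar sv_n\,d\nu_n=\int sv_n\,dm_n$, we get
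$$0=\int c\,d\MM^{\sigma^+}-\int c\,d\MM=\frac12\int(s-\bar s)Q\,dm_n=\frac12\int|Q-v_n|\,dm_n .$$
Thus $v_n=c+pv_{n+1}$ holds $m_n$-a.e. By (\ref{e1}) and the identity $m_np=\nu_{n+1}$, both $v_n$ and $v_{n+1}$ may be replaced here by $w$. As $n$ was arbitrary, (\ref{e2}) follows.

\medskip
\underline{Step 2.} We show that
\begin{equation}\label{e3}
\MM'\in\DD,\quad\MM'\ll\MM\quad\Longrightarrow\quad\MM'\le\MM .
\end{equation}
Let $\MM'=\MM^{\sigma'}\ll\MM$, and let $c$ and $w$ be as in Step 1. Equality (\ref{e2}) holds $\PP^{\sigma'}$-a.s.\ at every pair $(X_t,A_{t+1})$. Therefore, for all $n$,
$$\int c\,d\MM=w(x_0)=\EE^{\sigma'}\Big[\sum_{t<n}c(X_t,A_{t+1})+w(X_n)\Big].$$
It follows that $\int c\,d\MM'\le\int c\,d\MM$. Taking for $c$ the indicator of a set $G$ with $\MM(G)<\infty$, we obtain $\MM'(G)\le\MM(G)$. For other sets the inequality is trivial.

\medskip
\underline{Step 3.} In this step and the next, we prove that for every $\Gamma\in\mathcal B(\AAA)$,
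\begin{equation}\label{e4}
\pi(\Gamma|x)\in\{0,1\}\qquad\lambda\text{-a.e.}
\end{equation}
Suppose, on the contrary, that $B_0:=\{x:0<\pi(\Gamma|x)<1\}$ has $\lambda(B_0)>0$. From now on let $c:=1/f$, with $1/\infty:=0$. Then $\int c\,d\MM=m(\{f<\infty\})\le1$, so Step 1 applies. Let $v_n$ and $w$ be the corresponding functions.

Put $\Gamma_0:=\Gamma$ and $\Gamma_1:=\AAA\setminus\Gamma$. For $i=0,1$, let $\pi_i(\cdot|x)$ be $\pi(\cdot|x)$ conditioned on $\Gamma_i$ if $x\in B_0$, and let $\pi_i(\cdot|x):=\pi(\cdot|x)$ otherwise. By the contraction principle, the equation
$$z(x)=\max_{i=0,1}\int_\AAA\Big(c(x,a)+\frac12pz(x,a)\Big)\pi_i(da|x),\qquad x\in\XX,$$
has a bounded measurable solution $z\ge0$. Let $i(x)$ be the smallest maximizing index, and put $\rho(\cdot|x):=\pi_{i(x)}(\cdot|x)$. Then $\rho(\cdot|x)\ll\pi(\cdot|x)$ for all $x$, and iteration gives
\begin{equation}\label{e5}
z(x)=\EE^\rho_x\Big[\sum_{t\ge0}2^{-t}c(X_t,A_{t+1})\Big].
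\end{equation}

Let $Z:=\{x\in\XX:z(x)=0\}$. Since $\pi(\cdot|x)$ is a convex combination of $\pi_0(\cdot|x)$ and $\pi_1(\cdot|x)$, we have $z(x)\ge\int(c+\frac12pz)\,\pi(da|x)$. Hence, for $m$-almost all $(x,a)\in Z\times\AAA$,
$$c(x,a)=0\qquad\text{and}\qquad p(\XX\setminus Z|x,a)=0.$$
So, $\PP^\sigma$-almost surely, from any visit to $Z$ onwards the process stays in $Z\cup\{\Delta\}$ and $c$ vanishes along it. This means that $\int_Zv_n\,d\nu_n=0$ for all $n$. By (\ref{e1}), $w=0$ holds $\lambda$-a.e.\ on $Z$, and $w<\infty$ holds $\lambda$-a.e.\ on $\XX$. Consequently, there is $\varepsilon>0$ such that
$$B:=\{x\in B_0:\ z(x)\ge\varepsilon w(x)\}\quad\text{satisfies}\quad\lambda(B)>0.$$

\medskip
\underline{Step 4.} We construct a strategy that generates $\MM$ but always uses $\rho$ on $B$. It alternates between phases of two types. In each phase, time is counted from zero and the current state serves as the initial state.
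\begin{itemize}
\item In a \emph{free phase}, $\bar\sigma$ is used until $T:=\inf\{t\ge0:X_t\in B\}$. This time may be zero or infinite.
\item In a \emph{forced phase}, $\rho$ is used for $T$ steps, where $T$ is drawn independently and exceeds $t$ with probability $2^{-t}$, $t=0,1,\dots$
\end{itemize}
Suppose a phase starts from a finite measure $\kappa\ll\lambda$ on $\XX$. Let $\mu$ be the occupation measure accumulated at times $t<T$. Let $\kappa'$ be the distribution of $X_T$ on the event $\{T<\infty,\ X_T\in\XX\}$. We claim that
\begin{equation}\label{e6}
\mu\ll m,\qquad\kappa'\ll\lambda,\qquad\int w\,d\kappa=\int c\,d\mu+\int w\,d\kappa' .
\end{equation}

For a free phase, we may assume by additivity that $\kappa$ is concentrated on one set $W_n$. Then $\kappa\ll\nu_n$, and so $\PP^{\bar\sigma}_\kappa=\PP_\kappa^{\sigma^{(n)}}\ll\PP^{\sigma^{(n)}}_{\nu_n}$. Under the last measure, $(X_t,A_{t+1})$ has distribution $m_{n+t}$ on $\YY$. This proves the first two relations. Together with (\ref{e1}), it also shows that $v_{n+t}(X_t)=w(X_t)$ for all $t$, $\PP^{\bar\sigma}_\kappa$-almost everywhere. The third relation now follows from the Markov property:
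$$\int w\,d\kappa=\int v_n\,d\kappa=\int c\,d\mu+\sum_{t\ge0}\EE^{\sigma^{(n)}}_\kappa\big[I\{T=t\}v_{n+t}(X_t)\big]=\int c\,d\mu+\int w\,d\kappa'.$$

For a forced phase, $\kappa\ll\lambda$ implies $\kappa\otimes\rho\ll m$ and $(\kappa\otimes\rho)p\ll mp\ll\lambda$. By induction, the distribution on $\YY$ of every pair $(X_t,A_{t+1})$ under $\PP^\rho_\kappa$ is absolutely continuous with respect to $m$. This gives the first two relations. By (\ref{e2}), it also gives
$$\int w\,d\kappa=\EE^\rho_\kappa\Big[\sum_{t<n}c(X_t,A_{t+1})+w(X_n)\Big],\qquad n\ge1.$$
Averaging over the independent value $T=n$ completes the proof of (\ref{e6}).

Let $\sigma'$ start at $x_0$ with a free phase and then alternate the two types. It is a strategy by Proposition \ref{p1}(a). Each forced phase takes at least one step, so the phases cover all times. Hence $\MM':=\MM^{\sigma'}$ is the sum of the occupation measures of the phases. As $\delta_{x_0}\ll\lambda$, relations (\ref{e6}) apply to all phases in turn. In particular $\MM'\ll\MM$, and (\ref{e3}) gives $\MM'\le\MM$.

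Let $\kappa_l$ be the subprobability distribution of the state at the start of the $l$-th forced phase. It is concentrated on $B$. By (\ref{e5}), this phase contributes $\int z\,d\kappa_l$ to $\int c\,d\MM'$. Therefore
$$\varepsilon\sum_{l\ge1}\int w\,d\kappa_l\le\sum_{l\ge1}\int z\,d\kappa_l\le\int c\,d\MM'\le\int c\,d\MM<\infty,$$
and so $\int w\,d\kappa_l\to0$. On the other hand, applying (\ref{e6}) to the phases before the $l$-th forced phase yields
$$\int c\,d\MM=w(x_0)\le\int c\,d\MM'+\int w\,d\kappa_l .$$
Thus the finite measures $c\MM'\le c\MM$ have the same total mass, and they coincide. Since $c>0$ on $\{f<\infty\}$, we have $\MM'=\MM$ on this set. On $\{f=\infty\}$, the measure $\MM$ takes only the values $0$ and $\infty$, and $\MM'\le\MM$. On both sets, therefore,
$$\MM=\tfrac12\MM+\tfrac12\MM'.$$
Extremality gives $\MM'=\MM$.

Now let $G:=\{(x,a):x\in B,\ a\notin\Gamma_{i(x)}\}$. No action is taken at a state of $B$ during a free phase, and $\rho(\Gamma_{i(x)}|x)=1$ on $B$. Hence $\MM'(G)=0$. However,
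$$\MM(G)\ge m(G)=\int_B\pi(\Gamma_{1-i(x)}|x)\,\lambda(dx)>0,$$
because $B\subseteq B_0$ and $\lambda(B)>0$. This contradiction proves (\ref{e4}).

\medskip
\underline{Step 5.} Identify $\AAA$ with a Borel subset of $[0,1]$, and apply (\ref{e4}) to the sets $\AAA\cap[0,q]$ with $q$ rational. For $\lambda$-almost all $x$, the distribution function of $\pi(\cdot|x)$ takes only the values $0$ and $1$, so $\pi(\cdot|x)$ is a Dirac measure. Let $\varphi$ be the atom map of $\pi$. Then $m$, and hence $\MM$, is concentrated on the graph of $\varphi$. By Proposition \ref{p2}(c), $\MM=\MM^\varphi$. $\hfill\Box$
\bigskip

The remaining proofs use two classical facts of convex analysis.

\begin{proposition}[Choquet]\label{p4}
Let $\mathcal C$ be a metrizable compact convex subset of a Hausdorff locally convex space. Its extreme points form a Borel set, and each point of $\mathcal C$ is the barycentre of a Borel probability measure concentrated on that set.
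\end{proposition}
\par\noindent\textit{Proof.} See \cite[Proposition 1.3 and Section 3]{Phelps}. $\hfill\Box$

\begin{proposition}\label{p5}
Let $U\subseteq[0,1]$ have Lebesgue measure one, and let $F:U\to\RR^d$ be integrable. Then $b:=\int_UF(u)\,du$ is a convex combination, with positive weights, of affinely independent points of $F(U)$. In particular, at most $d+1$ points are needed.
\end{proposition}
\par\noindent\textit{Proof.} Replace $U$ by a subset of full measure for which the affine hull of $F(U)$ has the least dimension. This hull contains $b$. Suppose $b$ is not in the convex hull of $F(U)$. By separation, some affine function is nonconstant on the affine hull, nonnegative on $F(U)$, and zero at $b$. It must vanish at $F(u)$ for almost all $u$, contrary to the minimality of the dimension. So $b$ is in the convex hull, and Carath\'eodory's theorem applies. $\hfill\Box$
\bigskip

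\par\noindent\textit{Proof of Theorem \ref{t2}.}
Steps 1--3 treat case (i) of part (a). The other statements are then reduced to this case.

\medskip
\underline{Step 1.} Let $\hat\MM$ be $\sigma$-finite. We embed a set of solutions of (\ref{char}) in a compact convex set.

Choose a measurable $h:\XX\to(0,1]$ with $\int h\,d\hat\MM<\infty$, and put $H(x,a):=h(x)+ph(x,a)$. Since $\MM p\le\hat\MM$, we have $\int H\,d\MM<\infty$. Let $\mathcal S$ be the convex set of measures $\mu$ on $\YY$ that satisfy (\ref{char}) and $\int H\,d\mu<\infty$. It contains $\MM$, and all its elements have $\sigma$-finite marginals.

Add a point $*$ to $\YY$, and let $\YY_*:=\YY\cup\{*\}$. The formula
$$\xi[\mu]:=\frac{H\mu+\delta_*}{1+\int H\,d\mu}$$
maps the measures $\mu$ on $\YY$ with $\int H\,d\mu<\infty$ bijectively onto the probability measures $\xi$ on $\YY_*$ with $\xi(\{*\})>0$. Its inverse is $\mu_\xi:=H^{-1}\xi|_\YY/\xi(\{*\})$.

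Let $\{\Gamma_i\}_{i\ge1}$ be a countable algebra generating $\mathcal B(\XX)$, and put $h_i(x):=h(x)I\{x\in\Gamma_i\}$. Define $F_i:\YY_*\to[-1,1]$ by
$$F_i(x,a):=\frac{h_i(x)-ph_i(x,a)}{H(x,a)},\qquad F_i(*):=-h_i(x_0).$$
The equality $\int F_i\,d\xi[\mu]=0$ says that the finite measures $h\hat\mu$ and $h(\delta_{x_0}+\mu p)$ agree on $\Gamma_i$. Since $h>0$, it follows that $\mu\in\mathcal S$ if and only if $\int F_i\,d\xi[\mu]=0$ for all $i\ge1$.

Take a Borel injection $F_0:\YY_*\to[-1,1]$. By the Lusin--Souslin theorem \cite[Corollary 15.2]{Kechris}, the Borel injection $(F_0,F_1,\dots)$ is a Borel isomorphism of $\YY_*$ onto a Borel subset of the compact cube $K:=[-1,1]^{\{0,1,\dots\}}$. We identify $\YY_*$ with this subset, so that $F_i$ becomes the coordinate $y_i$. Let $\mathcal C$ be the set of probability measures $\xi$ on $K$ with $\int y_i\,d\xi=0$ for all $i\ge1$. It is convex, and it is compact and metrizable in the weak topology. By construction, $\mu\mapsto\xi[\mu]$ maps $\mathcal S$ bijectively onto
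$$\{\xi\in\mathcal C:\ \xi(\YY_*)=1,\ \xi(\{*\})>0\}.$$
Denote by $\mathcal E$ the Borel set of extreme points of $\mathcal C$ that belong to this image.

Proposition \ref{p4} gives a probability measure $\Lambda$ on the extreme points of $\mathcal C$ with $\xi[\MM]=\int\xi\,\Lambda(d\xi)$. The two sides have the same integrals of continuous functions, so they are equal as Borel measures on $K$. In particular, $\xi(\YY_*)=1$ for $\Lambda$-almost all $\xi$. Evaluating both sides at $\{*\}$, we see that
$$\Lambda'(d\xi):=\Big(1+\int H\,d\MM\Big)\,\xi(\{*\})\,\Lambda(d\xi)$$
is a probability measure concentrated on $\mathcal E$. Restricting both sides to $\YY$, and discarding those $\xi$ with $\xi(\{*\})=0$, we obtain
\begin{equation}\label{e7}
\MM\ge\int_{\mathcal E}\mu_\xi\,\Lambda'(d\xi).
\end{equation}

\medskip
\underline{Step 2.} Fix $\xi\in\mathcal E$. We show that $\mu:=\mu_\xi$ is generated by a deterministic stationary strategy.

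Suppose $\mu=\alpha\mu_1+(1-\alpha)\mu_2$ with $\mu_1,\mu_2\in\mathcal S$ and $\alpha\in(0,1)$. Then $\xi$ is a convex combination of $\xi[\mu_1]$ and $\xi[\mu_2]$ with positive weights. Hence $\xi[\mu_1]=\xi[\mu_2]=\xi$, and so $\mu_1=\mu_2=\mu$. Thus $\mu$ is extreme in $\mathcal S$.

Since $\mu=\hat\mu\otimes\pi_\mu$, Proposition \ref{p2}(b) gives $\MM^{\pi_\mu}\le\mu$. Both measures satisfy (\ref{char}) and have $\sigma$-finite marginals. Their difference $\eta\ge0$ therefore satisfies $\hat\eta=\eta p$. So $\mu-\eta$ and $\mu+\eta$ both belong to $\mathcal S$, which forces $\eta=0$. Hence $\mu\in\DD$.

The components of any convex decomposition of $\mu$ in $\DD$, with positive weights, belong to $\mathcal S$. Thus $\mu$ is extreme in $\DD$, and Theorem \ref{t1} applies.

\medskip
\underline{Step 3.} We choose these strategies measurably. As $\mathcal E$ is a Borel space, there is a Borel mapping $u\mapsto\xi_u$ from $[0,1]$ to $\mathcal E$ that carries Lebesgue measure to $\Lambda'$. Let $\zeta_u:=\xi_u|_\YY$. Disintegrate the finite measure $du\,\zeta_u(dx\times da)$ with respect to $(u,x)$. This gives a stochastic kernel $\gamma(da|u,x)$; let $\Phi$ be its atom map.

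By comparing values on a countable generating algebra, we have $\zeta_u=\hat\zeta_u\otimes\gamma(\cdot|u,\cdot)$ for almost all $u$. Fix such a $u$. The measure $\zeta_u$ is equivalent to $\mu_{\xi_u}$, so by Step 2 it is concentrated on the graph of a measurable mapping. Hence $\gamma(\cdot|u,x)$ is a Dirac measure for $\hat\zeta_u$-almost all $x$. It follows that $\mu_{\xi_u}$ is concentrated on the graph of $\varphi_u=\Phi(u,\cdot)$, and $\mu_{\xi_u}=\MM^{\varphi_u}$ by Proposition \ref{p2}(c). Now (\ref{e7}) reads $\MM\ge\MM^\Phi$. Case (i) is proved.

\medskip
\underline{Step 4.} Consider case (ii), with $\MM=\MM^\rho=\hat\MM\otimes\rho$. Let $\XX_f$ and $\XX_\infty$ be associated with $\MM$. On $\XX_\infty\times\AAA$, the measure $\MM$ takes only the values $0$ and $\infty$. If $\hat\MM(\Gamma)<\infty$, then $\int_{\XX_\infty\times\AAA}p(\Gamma|x,a)\,d\MM$ is finite by (\ref{char}), and hence zero. Countably many such sets $\Gamma$ cover $\XX_f$. Therefore
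\begin{equation}\label{e8}
p(\XX_f|x,a)=0\qquad\text{for $\MM$-almost all }(x,a)\in\XX_\infty\times\AAA.
\end{equation}

Define a second model by replacing $p(\cdot|x,a)$ with $\frac12p(\cdot|x,a)+\frac12\delta_\Delta$ for $x\in\XX_\infty$. Mark its occupation measures with a tilde. For every stationary strategy $\sigma$, and hence also for every mixture,
\begin{equation}\label{e9}
\tilde\MM^\sigma(G)=\EE^\sigma\Big[\sum_{n\ge0}2^{-k_n}I\{(X_n,A_{n+1})\in G\}\Big],\qquad k_n:=\sum_{t<n}I\{X_t\in\XX_\infty\}.
\end{equation}
In particular, $\tilde\MM^\rho\le\MM$ and $\tilde\MM^\rho(\XX_\infty\times\AAA)\le2$. So $\tilde\MM^\rho$ has a $\sigma$-finite marginal. Case (i), applied to the second model, gives a mixture $\Phi$ with $\tilde\MM^\Phi\le\tilde\MM^\rho\le\MM$.

By (\ref{e9}), the measures $\MM^\Phi$ and $\tilde\MM^\Phi$ are equivalent. Hence $\MM^\Phi\ll\MM$, which already gives $\MM^\Phi\le\MM$ on $\XX_\infty\times\AAA$. By (\ref{e8}), it also shows that under $\Phi$ the process almost surely never passes from $\XX_\infty$ to $\XX_f$. Thus $k_n=0$ almost surely on $\{X_n\in\XX_f\}$. Consequently, $\MM^\Phi=\tilde\MM^\Phi\le\MM$ on $\XX_f\times\AAA$.

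\medskip
\underline{Step 5.} Consider case (iii), and represent $\MM$ as in (\ref{rep}). For $x\in\XX_\infty$, some action $a$ has $f(x,a)\pi(\{a\}|x)=\infty$. Let $\psi(x)$ be the first such action in a fixed ordering of $\AAA$. Put $\rho(\cdot|x):=\delta_{\psi(x)}$ on $\XX_\infty$ and $\rho:=\pi_\MM$ on $\XX_f$. Then $\hat\MM\otimes\rho\le\MM$, and so $\hat\MM\ge\delta_{x_0}+(\hat\MM\otimes\rho)p$. Proposition \ref{p2}(b) gives $\MM^\rho\le\MM$. Applying case (ii) to $\MM^\rho$ completes the proof of (a).

\medskip
\underline{Step 6.} Finally, let $\MM=\MM^\circ+\NN$ be minimal. Lemma \ref{l2}(a) gives $\MM'\le\MM^\circ+\frac12\NN\le\MM$ with $\MM'\in\DD$. Hence $\MM^\circ+\frac12\NN=\MM^\circ+\NN$. The $\sigma$-finite measure $\MM^\circ$ can be cancelled, so $\NN=\frac12\NN$, that is, $\NN=\infty\cdot\NN$. By Lemma \ref{l2}(b) and case (ii), there are a stationary strategy $\rho$ and a mixture $\Phi$ with $\MM^\Phi\le\MM^\rho\le\MM$. Minimality gives $\MM^\Phi=\MM$. $\hfill\Box$
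\bigskip

\par\noindent\textit{Proof of Corollary \ref{c1}.}
Let $\MM=\MM^\sigma$, and suppose $\MM'\le\MM$ for some $\MM'\in\DD$ different from $\MM$. The nonzero finite measure $\eta:=\MM-\MM'$ satisfies $\hat\eta=\eta p$. With $\rho:=\pi_\eta$, it follows that $\PP^\rho_{\hat\eta}(X_n\in\XX)=\hat\eta(\XX)$ for all $n$. Hence $\hat\eta$ is concentrated on
$$W:=\{x\in\XX:\ \PP^\rho_x(X_n\in\XX\text{ for all }n)=1\}.$$
As $\hat\MM\ge\hat\eta$, we have $\PP^\sigma(X_n\in W)>0$ for some $n$. Using $\sigma$ for $n$ steps and $\rho$ afterwards then produces an infinite occupation measure, contrary to $\DD=\DD^f$. So $\MM$ is minimal, and $\MM=\MM^\Phi$ by Theorem \ref{t2}(b).

If $r$ is $\MM$-integrable, then $F(u):=\int r\,d\MM^{\varphi_u}$ converges absolutely for almost all $u$. The function $F$ is integrable, with integral $\int r\,d\MM$. Proposition \ref{p5} provides the mixture $\Psi$. $\hfill\Box$
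\bigskip

\par\noindent\textit{Proof of Lemma \ref{l3}.}
Write $\MM=\MM^\circ+\NN$, and take $\MM'$ from Lemma \ref{l2}(a). For all $j\in\JJ_0$,
$$R_j(\MM')\le R_j(\MM^\circ)+\tfrac12R_j(\NN)\le R_j(\MM^\circ)+R_j(\NN)=R_j(\MM)<\infty .$$
Efficiency forces equality throughout. Thus $R_j(\NN)=0$, and hence $R_j(\infty\cdot\NN)=0$, for all $j$. Lemma \ref{l2}(b) and case (ii) of Theorem \ref{t2}(a) give a mixture $\Phi$ with $\MM^\Phi\le\MM^\circ+\infty\cdot\NN$. Then $R_j(\MM^\Phi)\le R_j(\MM)$ for all $j$, and efficiency again gives equality.

Now let $\JJ=\{1,\dots,J\}$ and $\vec R:=(R_0,\dots,R_J)$. The function $u\mapsto\vec R(\MM^{\varphi_u})$ is finite almost everywhere and has integral $\vec R(\MM)$. By Proposition \ref{p5},
$$\vec R(\MM)=\sum_{l=1}^L\alpha_l\vec R(\MM^{\varphi_{u_l}}),$$
with positive weights summing to one and affinely independent points of $\RR^{J+1}$. If $L=J+2$, then $\vec R(\MM)$ is an interior point of a full-dimensional simplex contained in $\vec R(\DD)$. This contradicts efficiency. Hence $L\le J+1$. $\hfill\Box$
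\bigskip

\par\noindent\textit{Proof of Theorem \ref{t3}.}
If $R_0$ is infinite for all feasible strategies, then all of them are optimal, and we may replace $r_0$ by zero. So assume that the optimal value is finite. By Lemma \ref{l3}, it is enough to find an optimal occupation measure that is efficient.

Equip $\DD$ with the topology of Proposition \ref{p3}. The feasible measures form a nonempty closed set, on which $R_0$ attains its minimum. For an optimal measure $\MM$, put
$$\mathcal K(\MM):=\{\MM'\in\DD:\ R_j(\MM')\le R_j(\MM)\text{ for all }j\in\JJ_0\}.$$
This set is nonempty and closed, and all its elements are optimal. By compactness, any chain of such sets has a common point $\MM'$. The set $\mathcal K(\MM')$ is then contained in every member of the chain. Zorn's lemma gives a set $\mathcal K(\MM^*)$ that is minimal with respect to inclusion.

For $\MM'\in\mathcal K(\MM^*)$, minimality gives $\mathcal K(\MM')=\mathcal K(\MM^*)$, so $R_j(\MM')=R_j(\MM^*)$ for all $j$. All these values are finite, because $\MM^*$ is feasible and the optimal value is finite. Thus $\MM^*$ is optimal and efficient. $\hfill\Box$

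\end{document}
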